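# A Tight Scaling Law for the Benefit of Overparameterization in Sharpness-aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments show that the advantage of Sharpness-Aware Minimization (SAM) over SGD grows with model size, especially under label noise. We prove such an effect, with its exact order, for two-layer quadratic networks with Gaussian inputs. Consider $n$ samples in dimension $d$, with $d\ll n\ll d^2$, label noise of variance $\sigma^2$, and $P\gtrsim n\log^2n$ parameters. In the limit of small step size and radius, stochastic SAM fits the labels exactly and has excess risk $O(\sigma^2n/P)$, down to a floor that vanishes polynomially in $d$. No interpolating network of the same size has a smaller order of risk. The reason is that every local minimum of sharpness is within a factor $1+O(n/P)$ of the flattest interpolant of any width, and this gap controls the risk. On ill-conditioned inputs, SGD with any positive weight decay converges to essentially trivial risk at all of these sizes. The benefit of SAM then changes sign at a critical size proportional to $\sigma^2n$.

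## 1 Introduction

An optimizer decides which of the many solutions of a training problem is returned. SAM (Foret et al., 2021) is designed to return a flat one, and it often generalizes better than SGD.

Shin et al. (2023) found that this advantage depends strongly on model size. Across eight workloads it is slight for small networks and grows with width. The growth is stronger under label noise, and larger weight decay does not reproduce it. They proposed that a larger solution space gives SAM flatter solutions to choose from. They left a theory of the phenomenon open: their test-error bound follows a kernel-regime analysis of SGD and does not separate the two optimizers.

Such a theory has to answer three questions. How much flatter do the solutions become as the network widens? Can a local method find them? How much test error does the extra flatness remove? These questions concern widths not far above the interpolation threshold, where sharpness minimization is nonconvex and infinite-width arguments do not apply.

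We answer all three for two-layer networks with quadratic activation. Our contributions are as follows.

- **Section 3.** SAM has excess risk $\Theta(\sigma^2n/P)$ over a polynomial range of sizes $P$. This is optimal among all interpolants of that size.
- **Section 4.** We identify the mechanism. All local minima of sharpness are within $1+O(n/P)$ of the infinite-width optimum, and a relative gap $\delta$ costs $O(\sigma^2\delta)$ in risk.
- **Section 5.** On ill-conditioned inputs, tuning weight decay cannot replace SAM. The size at which SAM takes the lead is proportional to the noise variance.
- **Overall.** Fitting noise harmlessly requires spare parameters, and SAM uses them at the best possible rate.

## 2 Background

We observe $n$ independent samples
$$x_i\sim\mathcal N(0,\Sigma),\qquad y_i=f_\star(x_i)+\xi_i,\qquad f_\star(x)=x^\top\Sigma^{-1/2}M_\star\Sigma^{-1/2}x .$$
Here $\Sigma\succ0$ and $M_\star$ are symmetric $d\times d$ matrices, and $\xi_i\sim\mathcal N(0,\sigma^2)$ is independent of $x_i$, with $\sigma>0$. The network has $m$ neurons of each sign:
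$$f_\theta(x)=\sum_{j=1}^m\big(\langle u_j,x\rangle^2-\langle v_j,x\rangle^2\big),\qquad \theta=(U,V),\qquad P=2md .$$
Write $\ell_i(\theta)=\frac12(f_\theta(x_i)-y_i)^2$ and $L=\frac1n\sum_i\ell_i$. The excess risk is $R(\theta)=\mathbb E_x(f_\theta(x)-f_\star(x))^2$. We use $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms of a matrix.

Stochastic SAM draws a uniform index $i$ at each step and sets
$$\theta_{t+1}=\theta_t-\eta\nabla\ell_i\Big(\theta_t+\rho\frac{\nabla\ell_i(\theta_t)}{\|\nabla\ell_i(\theta_t)\|}\Big).$$

**Definition 2.1.** (Interpolation and sharpness) Let $\mathcal M=\{\theta:L(\theta)=0\}$. Let $\mathcal U$ be the set of initializations from which the gradient flow of $L$ converges to a point of $\mathcal M$. The sharpness of an interpolant is $\mathrm{Sh}(\theta)=\operatorname{tr}\nabla^2L(\theta)$. Its infimum over interpolants of all widths is $\mathrm{Sh}_\infty$.

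**Definition 2.2.** (SAM solution) The point $\theta_{\rm SAM}$ is the limit in probability of $\theta_{\lceil T/(\eta\rho^2)\rceil}$, where first $\eta,\rho\to0$ with $(\eta+\rho)\log\frac1{\eta\rho}\to0$, and then $T\to\infty$.

Wen et al. (2023) showed that in this regime SAM follows the gradient flow of $\mathrm{Sh}$ on $\mathcal M$. Globally flattest interpolants are known to generalize in low-rank recovery (Ding et al., 2024) and in multi-index models with low noise (Vardhan et al., 2026). Convergence of the flow to a global optimum is known for linearly independent inputs and special activations (Gatmiry et al., 2024), and for noiseless matrix sensing at full width (Stéphanovitch and Stromme, 2026). Chen et al. (2023) and Sun and Lin (2026) prove generalization guarantees for SAM in other shallow networks. These works do not determine how the error scales with width.

A second literature studies the price of fitting noise. The lower bound $\sigma^2n/P$ is familiar from linear regression (Muthukumar et al., 2020). Zhou et al. (2023) prove consistency of nuclear norm interpolation for very rectangular matrices with i.i.d. Gaussian measurements.

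For quadratic networks with weight decay, Defilippis et al. (2025) predict a noise term of order $(n/d^2)^{2/5}$ at full width. Closest to our work, Girardin et al. (2026) predict an $n/P$ phase at finite width, for global minimizers with positive centered neurons. Theirs is a replica-symmetric calculation, and they identify the nonconvex rank constraint as the obstacle to a proof.

## 3 Key result: the risk of SAM scales as $n/P$

Fix a failure probability $\gamma\in(0,1)$. All constants $c,C,c_0,C_0$ depend only on $\gamma$. Define the floor
$$\beta=\Big(\frac{n\log n}{d^2}\Big)^{1/5}+\Big(1+\frac{\|M_\star\|_*}{\sigma}\Big)\sqrt{\frac{d\log n}{n}}+\sqrt{\frac{\|\Sigma\|\log n}{\operatorname{tr}\Sigma}} .$$
We make two assumptions, with $c_0$ small and $C_0$ large.

**(A1)** (High dimension) $n$ is even and $\beta\le c_0$.

**(A2)** (Overparameterization) $P\ge C_0\,n\log^2n$.

Neither assumption restricts the condition number of $\Sigma$.

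**Theorem 3.1.** *Suppose that (A1–2) hold. With probability at least $1-\gamma$ over the data, $\mathcal U$ is nonempty and open, and for almost every $\theta_0\in\mathcal U$ the SAM solution exists, interpolates, and satisfies*
$$R(\theta_{\rm SAM})\le C\sigma^2\Big(\frac nP+\beta\Big).$$

**Theorem 3.2.** *Suppose that (A1) holds. With probability at least $1-\gamma$, every interpolant with $m\ge\operatorname{rank}M_\star$ satisfies*
$$R(\theta)\ge c\,\sigma^2\frac nP .$$

The proofs are in Appendices D and A. Together they give, for $m\ge\operatorname{rank}M_\star$,
$$R(\theta_{\rm SAM})\asymp\sigma^2\,\frac nP\qquad\text{whenever}\qquad C_0\log^2n\le\frac Pn\le\frac1\beta .$$

For example, let $n\asymp d^a$ with $1<a<2$, let $\|M_\star\|_*/\sigma$ be bounded, and let $\operatorname{tr}\Sigma\asymp d\|\Sigma\|$. Then $1/\beta$ is $d^{\min\{(2-a)/5,\,(a-1)/2\}}$ up to logarithms. So SAM keeps improving over a polynomial range of sizes in which the training error is already zero.

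The condition $\theta_0\in\mathcal U$ says only that ordinary training would fit the data. Proposition 5.3 removes it with a warm start.

## 4 Understanding why width helps SAM

Theorem 3.1 rests on one result about the landscape and one about generalization.

### 4.1 Every locally flattest solution is nearly flattest

A second-order critical point has zero gradient and positive semidefinite Hessian. Every local minimum is one.

**Theorem 4.1.** *Suppose that (A1–2) hold. With probability at least $1-\gamma$, every second-order critical point $\theta$ of $\mathrm{Sh}$ on $\mathcal M$ satisfies*
$$\mathrm{Sh}(\theta)\le\Big(1+C\frac nP\Big)\mathrm{Sh}_\infty .$$

The proof is in Appendix B. Its main ingredient holds for all weights at once: any feature can be added to some combination of neurons, and its first-order effect on the training outputs can be cancelled by a correction of relative squared size $O(n/P)$. Any feature that would lower sharpness by more than this cost therefore gives a descent direction.

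The statement is modeled on the Grothendieck-type inequality of Mei et al. (2017), whose constraints decouple across rows. Ours are coupled and can be arbitrarily ill-conditioned at particular weights. General guarantees for factorized semidefinite programs need $m\gtrsim\sqrt n$ (Boumal et al., 2016). At that width $n/P$ is already below $\beta$.

### 4.2 Excess sharpness controls excess risk

**Theorem 4.2.** *Suppose that (A1) holds, and fix $\delta\in[\beta,1]$. With probability at least $1-\gamma$, every interpolant of any width with $\mathrm{Sh}(\theta)\le(1+\delta)\mathrm{Sh}_\infty$ satisfies $R(\theta)\le C\sigma^2\delta$.*

The proof is in Appendix C. It uses uniform convergence over nearly optimal interpolants, an approach developed for linear models by Koehler et al. (2021) and Wang et al. (2022). The features $x_ix_i^\top$ are not Gaussian, so their comparison argument is unavailable. We instead pair samples whose noise values are nearly opposite.

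The gap in Theorem 4.1 has the right order. Suppose that $m\ge\operatorname{rank}M_\star$ and $n/P\ge C\beta$. An interpolant with sharpness at most $(1+cn/P)\mathrm{Sh}_\infty$, for small $c$, would by Theorem 4.2 contradict Theorem 3.2. The least sharpness at size $P$ is therefore $(1+\Theta(n/P))\mathrm{Sh}_\infty$. This quantifies the enlarged-solution-space hypothesis of Shin et al. (2023).

## 5 Further merits and caveats

**Weight decay cannot replace SAM.** With small steps, SGD with weight decay $\kappa>0$ follows the gradient flow of $L_\kappa=L+\frac\kappa2\|\theta\|^2$. From almost every initialization, of any scale, this flow converges to a second-order critical point (Appendix D). Let $R_{\rm SGD}$ be the infimum of the risk over all $\kappa>0$ and all such points. This gives the baseline perfect tuning of both $\kappa$ and the initialization.

**(A3)** (Signal in low-variance directions) $\Sigma=\operatorname{diag}(I_{d/2},\tau I_{d/2})$ with $0<\tau\le1$. The matrix $M_\star$ is nonzero, traceless, and supported on the second block.

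Let $R_0=2\|M_\star\|_F^2$ be the risk of the zero predictor, and put $\omega=\tau\sqrt{(1+\sigma^2/R_0)\,n/d}$.

**Theorem 5.1.** *Suppose that (A1–3) hold. With probability at least $1-\gamma$,*
$$(1-C\omega)R_0\le R_{\rm SGD}\le R_0 .$$

The proof is in Appendix E.

**Label noise sets a critical size.** Combining Theorems 3.1, 3.2 and 5.1 gives the generalization benefit of SAM.

**Corollary 5.2.** *Suppose that (A1–3) hold and $m\ge\operatorname{rank}M_\star$. With probability at least $1-\gamma$, for almost every $\theta_0\in\mathcal U$,*
$$(1-C\omega)R_0-C\sigma^2\Big(\frac nP+\beta\Big)\ \le\ R_{\rm SGD}-R(\theta_{\rm SAM})\ \le\ R_0-c\sigma^2\frac nP .$$

When $\omega$ and $\sigma^2\beta/R_0$ are small, the critical size is $P_c=\sigma^2n/R_0$. The benefit is negative for $P\le cP_c$, positive for $P\ge CP_c$, and close to its largest possible value $R_0$ for $P\gg P_c$. All three regimes lie within our assumptions when, for instance, $n\asymp d^{3/2}$, $\operatorname{rank}M_\star=2$, $R_0=1$, $\sigma^2=d^{1/20}$ and $\tau=d^{-1/2}$.

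**SAM can be switched on late.** Andriushchenko and Flammarion (2022) observed that applying SAM at the end of training recovers much of its gain. Here this schedule works from almost every initialization.

**Proposition 5.3.** *Suppose that (A1–2) hold. With probability at least $1-\gamma$ there is a data-dependent $\kappa_0>0$ with the following property. Fix $\kappa\in(0,\kappa_0)$. For almost every initialization in $\mathbb R^P$, running the gradient flow of $L_\kappa$ for any sufficiently large integer time and then running SAM gives the conclusion of Theorem 3.1.*

**The separation uses anisotropy.** If $\Sigma=I$, the proofs of Theorems 4.1 and 4.2 apply unchanged with $\|\theta\|^2$ in place of $\mathrm{Sh}$. Locally norm-minimal interpolants then obey the same $n/P$ law. This confirms the exponent of Girardin et al. (2026) for signed networks and low-rank targets, in the ridgeless case and on part of the predicted range. What distinguishes SAM is that its guarantee survives ill-conditioning.

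## 6 Conclusion

We have shown that SAM turns additional width into lower test error at the optimal rate for interpolation in a nonlinear network. This yields a benefit over SGD that appears only beyond a noise-dependent size. Three limitations remain.

**Finite radius.** Our results hold in the limit of small $\eta$ and $\rho$. They give no iteration count and do not explain why the best finite $\rho$ grows with width.

**The baseline.** Theorem 5.1 concerns training to convergence with positive weight decay, however small. It does not cover early stopping or $\kappa=0$.

**Scope.** The proofs use the quadratic activation and Gaussian data. The logarithms in (A2) and the exponents in $\beta$ are not claimed to be optimal.

## A Preliminaries and proof of Theorem 3.2

"W.h.p." means with probability tending to one as $\beta\to0$. Assumption (A1) makes $d$ large and gives $d\log n\ll n\ll d^2/\log n$ and $\beta\ge d^{-1/2}$. We use nets, Gaussian concentration, the Sudakov–Fernique inequality, symmetrization and contraction in their textbook forms (Ledoux and Talagrand, 1991; Vershynin, 2018).

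**Whitening.** Let $Z$ have rows $z_i=\Sigma^{-1/2}x_i$. From now on $U,V$ denote the whitened weights $\Sigma^{1/2}U,\Sigma^{1/2}V$. This linear change of variables preserves second-order critical points. Put
$$M=UU^\top-VV^\top,\quad D=M-M_\star,\quad S_\lambda=\sum_i\lambda_iz_iz_i^\top,\quad \|\theta\|_Q^2=\langle U,QU\rangle+\langle V,QV\rangle .$$
Interpolation means $z_i^\top Dz_i=\xi_i$ for all $i$. The Euclidean norm of the original weights is $\|\theta\|_{\Sigma^{-1}}$. On $\mathcal M$ we have $\mathrm{Sh}=\frac1n\sum_i\|\nabla f_\theta(x_i)\|^2$, with gradients taken in the original weights. Hence
$$R(\theta)=2\|D\|_F^2+(\operatorname{tr}D)^2,\qquad \mathrm{Sh}(\theta)=4\operatorname{tr}\Sigma\,\|\theta\|_{\hat Q}^2,\qquad \hat Q=\frac1n\sum_i\frac{\|x_i\|^2}{\operatorname{tr}\Sigma}z_iz_i^\top .$$

**Standard bounds.** Let $w$ be fixed and let $g_i\in\mathbb R^d$ be independent standard Gaussians. Bernstein's inequality and a net give
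$$\Big\|\sum_iw_i(g_ig_i^\top-I)\Big\|\le C\big(\sqrt d\,\|w\|+d\|w\|_\infty\big), \tag{1}$$
both in expectation and with probability at least $1-e^{-d}$. Bernstein's inequality also gives $\|x_i\|^2/\operatorname{tr}\Sigma=1+O(\beta)$ for all $i$ w.h.p. We may therefore assume
$$\begin{gathered}\max_i\|z_i\|\le2\sqrt d,\qquad\|Z\|^2\le2n,\qquad\|\hat Q-I\|\le C\beta,\\ \|\xi\|\asymp\sigma\sqrt n,\qquad\|\xi\|_\infty\le2\sigma\sqrt{\log n},\qquad\Big|\sum_i\xi_i\Big|\le\sigma\sqrt{nd}.\end{gathered} \tag{2}$$

**Optimality conditions.** Given the inputs, $y$ has a density. By Sard's theorem it is almost surely a regular value of $\theta\mapsto(f_\theta(x_i))_i$. So $\mathcal M$ is an analytic manifold, on which the $n$ output gradients are linearly independent.

At a second-order critical point of $\|\theta\|_Q^2$ on $\mathcal M$, there is thus a multiplier $\lambda\in\mathbb R^n$ with
$$QU=S_\lambda U,\qquad QV=-S_\lambda V, \tag{3}$$
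and, for $\Delta\in\mathbb R^{d\times m}$,
$$\begin{aligned}\langle\Delta,(Q-S_\lambda)\Delta\rangle&\ge0\quad\text{if }z_i^\top\Delta U^\top z_i=0\text{ for all }i,\\ \langle\Delta,(Q+S_\lambda)\Delta\rangle&\ge0\quad\text{if }z_i^\top\Delta V^\top z_i=0\text{ for all }i.\end{aligned} \tag{4}$$

*Proof of Theorem 3.2.* By (1) and (2), $\|S_\xi\|\le C\sqrt d\,\|\xi\|$ w.h.p. An interpolant has $\operatorname{rank}D\le3m$, so
$$\|\xi\|^2=\langle S_\xi,D\rangle\le C\sqrt d\,\|\xi\|\sqrt{3m}\,\|D\|_F .$$
Hence $R\ge2\|D\|_F^2\ge c\sigma^2n/P$. ∎

## B Proof of Theorem 4.1

Fix a subspace $\mathcal V\subseteq\mathbb R^d$ of dimension at least $d/2$, with orthogonal projector $\Pi_{\mathcal V}$. Our goal is the following statement.

**Proposition B.1.** *Under (A1–2), the following holds w.h.p. For every $W\in\mathbb R^{d\times m}$ and every unit $v\in\mathcal V$, there is $\Delta$ with columns in $\mathcal V$ such that*
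$$\|\Delta\|_F=1,\qquad z_i^\top\Delta W^\top z_i=0\ \text{ for all }i,\qquad\|(I-vv^\top)\Delta\|_F^2\le Cn/P .$$

We first prove three lemmas. Below, $\circ$ is the entrywise product. Set
$$p=\lceil C_1n\log n/d\rceil,\qquad q=\lceil C_2\,p\log n\rceil,$$
with large absolute constants $C_1,C_2$. By (A1–2), $p\le d/8$, $q\le n$ and $m\ge8q$.

**Lemma B.2.** *Let $H$ be a fixed matrix with $n$ unit rows and $\|H\|^2\le b$. Let $X\in\mathbb R^{n\times d'}$ be standard Gaussian with $d'\ge16(b+2)\log n$, and put $K=XX^\top\circ HH^\top$. Then:*

*(a) $K\succeq\frac{d'}2I$ with probability at least $1-1/n$.*

*(b) $K$ has fewer than $q$ eigenvalues in $[0,d'/8]$ with probability at least $1-e^{-qd'/16}$.*

*Proof.* The matrix $K$ is a sum of $d'$ independent copies of $Y=\operatorname{diag}(g)HH^\top\operatorname{diag}(g)\succeq0$, with $g$ standard Gaussian. We have $\mathbb EY=I$. The matrix $\mathbb EY^2$ is diagonal, with entries $((HH^\top)^2)_{ii}+2\le b+2$.

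Since $e^{-tY}\preceq I-tY+t^2Y^2/2$, the matrix Laplace transform method (Tropp, 2012) gives
$$\mathbb P(\lambda_{\min}(K)\le d'/2)\le n\exp\big(-td'/2+t^2d'(b+2)/2\big).$$
Taking $t=1/(2(b+2))$ proves (a).

Let $\varphi(X)^2$ be the sum of the $q$ smallest eigenvalues of $K$. Then
$$\varphi(X)=\min_{O}\big\|(HH^\top\circ OO^\top)^{1/2}X\big\|_F,$$
where $O$ ranges over $n\times q$ matrices with orthonormal columns. The Schur product theorem gives $HH^\top\circ OO^\top\preceq HH^\top\circ I=I$, so $\varphi$ is $1$-Lipschitz. By (a), its median is at least $\sqrt{qd'/2}$. Gaussian concentration yields $\mathbb P(\varphi\le\sqrt{qd'/8})\le e^{-qd'/16}$, which proves (b). ∎

Allowing $q$ small eigenvalues makes the failure probability small enough for a union bound over all groups of $p$ neurons. Write $K(H)=Z\Pi_{\mathcal V}Z^\top\circ HH^\top$. This is the Gram matrix of the matrices $\Pi_{\mathcal V}z_ih_i^\top$, where the $h_i$ are the rows of $H$.

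**Lemma B.3.** *W.h.p. the following holds for every $W\in\mathbb R^{d\times p}$ with all $W^\top z_i\neq0$. If the matrix $H$ with rows $W^\top z_i/\|W^\top z_i\|$ satisfies $\|H\|^2\le4n/p$, then $K(H)$ has fewer than $q$ eigenvalues below $d/64$.*

*Proof.* First, w.h.p. every unit $u$ has $|\langle u,z_i\rangle|\le n^{-5}$ for fewer than $2d$ indices. Indeed, a union bound over an $n^{-6}$-net and over index sets has total probability at most $(3n^6)^dn^{2d}(2n^{-5})^{2d}=(12/n^2)^d$.

Normalize $\|W\|_F=1$. Applying this fact to the longest column of $W$ shows that $\|W^\top z_i\|\ge n^{-6}$ outside a set $\mathcal I$ with $|\mathcal I|<2d$.

Approximate $W$ by a point $W_0$ of an $n^{-9}$-net of the Frobenius sphere. Define $H_0$ row by row:

- for $i\notin\mathcal I$, take $W_0^\top z_i/\|W_0^\top z_i\|$;
- for $i\in\mathcal I$, take the point nearest to $h_i$ in a fixed $n^{-2}$-net of the unit sphere of $\mathbb R^p$.

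Corresponding rows of $H$ and $H_0$ differ by at most $2n^{-2}$, so $\|H_0\|^2\le5n/p$. There are at most $e^{Cdp\log n}$ choices of $\mathcal I$, $W_0$ and the exceptional rows.

Fix one choice. Then $H_0$ is a function of $ZW_0$. Choose a subspace of $\mathcal V$ of dimension $d'=\lceil d/4\rceil$ orthogonal to the columns of $W_0$, and let $X$ contain the coordinates of the $z_i$ in it. Then $X$ is independent of $H_0$, and $K(H_0)\succeq XX^\top\circ H_0H_0^\top$.

On the event $\|H_0\|^2\le5n/p$, Lemma B.2(b) applies if $C_1$ is large. So $K(H_0)$ has fewer than $q$ eigenvalues below $d/32$, except with probability $e^{-qd/64}$. For large $C_2$ this holds for all choices at once w.h.p.

Finally, replacing $H_0$ by $H$ moves the square roots of the eigenvalues by at most $\sqrt n\cdot2\sqrt d\cdot2n^{-2}\le1$. ∎

Arbitrary weights need not satisfy the hypothesis on $\|H\|$. We enforce it with a variant of the transform of Forster (2002) that leaves half of the space unchanged.

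**Lemma B.4.** *Let $n\ge m$, and suppose that any $m$ of the vectors $h_1,\dots,h_n\in\mathbb R^m$ are linearly independent. There is $0\prec\Omega\preceq I$, equal to the identity on a subspace $\mathcal F$ of dimension at least $m/2$, such that the vectors $\hat h_i=\Omega^{1/2}h_i/\|\Omega^{1/2}h_i\|$ satisfy $\sum_i\hat h_i\hat h_i^\top\preceq\frac{2n}mI$.*

*Proof.* Over $0\prec\Omega\preceq I$, minimize
$$\psi(\Omega)=\sum_i\log(h_i^\top\Omega h_i)-\frac{2n}m\log\det\Omega .$$
Hadamard's inequality, averaged over all $m$-subsets, bounds the first sum below by $\frac nm\log\det\Omega$ minus a constant. So $\psi\to\infty$ as $\det\Omega\to0$, and a minimizer exists.

Its derivative along $\Omega^{1/2}(I+tE)\Omega^{1/2}$ at $t=0$ is $\langle\sum_i\hat h_i\hat h_i^\top-\frac{2n}mI,\,E\rangle$. Every $E\preceq0$ is a feasible direction, which gives the matrix inequality.

Let $\mathcal F=\ker(I-\Omega)$. The projector onto $\mathcal F^\perp$ is also a feasible direction. This gives $\frac{2n}m\dim\mathcal F^\perp\le\sum_i\|\hat h_i\|^2=n$. ∎

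*Proof of Proposition B.1.* If $m>d$, take $\Delta=ve^\top$ with $e$ a unit vector in $\ker W$. Let $m\le d$. By compactness of the unit sphere, it suffices to treat a dense set of $W$. We may thus assume that any $m$ of the vectors $h_i=W^\top z_i$ are linearly independent.

Take $\Omega$, $\mathcal F$ and $\hat h_i$ from Lemma B.4. On matrices $E$ with columns in $\mathcal V$, define $J(E)=(z_i^\top E\hat h_i)_{i\le n}$.

**Step 1: $J$ has few small singular values.** Let $k=\lfloor m/p\rfloor$. Choose mutually orthogonal $p$-dimensional subspaces of $\mathbb R^m$, with orthonormal bases $O_1,\dots,O_k$, such that $\|O_j^\top\hat h_i\|^2\ge p/(2m)$ for all $i,j$. A uniformly random choice fails with probability at most $n^2e^{-cp}<1$, so such subspaces exist.

Let $H_j$ have rows $O_j^\top\hat h_i/\|O_j^\top\hat h_i\|$. Then $\|H_j\|^2\le\frac{2m}p\cdot\frac{2n}m=\frac{4n}p$, so Lemma B.3 applies to $W\Omega^{1/2}O_j$. With $N_j=\operatorname{diag}(\|O_j^\top\hat h_i\|)_i$, we have
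$$JJ^\top\succeq\sum_jN_jK(H_j)N_j .$$

Each summand is positive semidefinite and has fewer than $q$ eigenvalues below $dp/(128m)$. It therefore dominates $\frac{dp}{128m}(I-\Pi_j)$ for a projector $\Pi_j$ of rank less than $q$.

The matrix $\sum_j\Pi_j$ has trace less than $kq$, so fewer than $2q$ of its eigenvalues exceed $k/2$. Since $kp\ge m/2$, it follows that $JJ^\top$ has fewer than $2q$ eigenvalues below $d/512$.

**Step 2: choose a combination of neurons.** Let $\Pi$ project onto the right singular vectors of $J$ whose squared singular values are at least $d/512$. Then $\Pi\preceq\frac{512}dJ^\top J$ and $\operatorname{rank}J(I-\Pi)<2q\le m/4$.

The quadratic form $e\mapsto\|\Pi(ve^\top)\|_F^2$ on $\mathbb R^m$ has trace at most
$$\frac{512}d\sum_i\langle v,z_i\rangle^2\le\frac{1024\,n}d .$$
It is thus at most $\frac{8192\,n}{md}\|e\|^2$ on a subspace of codimension at most $m/8$. Since $\frac18+\frac12+\frac14<1$, this subspace contains a unit vector $e\in\mathcal F$ with $J(I-\Pi)(ve^\top)=0$.

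**Step 3: undo the transform.** Put
$$\Delta=\big[(I-\Pi)(ve^\top)\big]\Omega^{1/2}=ve^\top-\big[\Pi(ve^\top)\big]\Omega^{1/2}.$$
Then $z_i^\top\Delta h_i=0$ for all $i$. Since $\Omega\preceq I$, we also have $\|\Delta-ve^\top\|_F^2\le Cn/P\le1/4$. Normalizing $\Delta$ finishes the proof. ∎

**Corollary B.5.** *Work on the event of Proposition B.1. Suppose that (4) holds for all $\Delta$ with columns in $\mathcal V$, and that $\frac a2I\preceq Q\preceq aI$ on $\mathcal V$ for some $a>0$. Then $-\mu Q\preceq S_\lambda\preceq\mu Q$ on $\mathcal V$ for some $\mu\le1+Cn/P$.*

*Proof.* Compress all matrices to $\mathcal V$. Let $\mu$ be the least valid constant, and assume $\mu>1$. One of the matrices $\mu Q\mp S_\lambda$ has a unit kernel vector $v$. Suppose it is $\mu Q-S_\lambda$; in the other case, use $V$ in place of $U$.

Take $\Delta$ from Proposition B.1 with $W=U$. By (4) and $0\preceq\mu Q-S_\lambda\preceq2\mu aI$,
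$$(\mu-1)\frac a2\le\langle\Delta,(\mu Q-S_\lambda)\Delta\rangle\le2\mu a\cdot C\frac nP .$$
Rearranging proves the claim, since $n/P$ is small. ∎

*Proof of Theorem 4.1.* Apply Corollary B.5 with $\mathcal V=\mathbb R^d$ and $Q=\hat Q$. Let $\theta'$ be an interpolant of any width, with matrix $M'$. By (3),
$$\|\theta\|_{\hat Q}^2=\langle S_\lambda,M\rangle=\langle\lambda,y\rangle=\langle S_\lambda,M'\rangle\le\mu\|\theta'\|_{\hat Q}^2 .$$
Take the infimum over $\theta'$. ∎

## C Proof of Theorem 4.2

### C.1 Pairing the samples

Let $N=n/2$. For $k\le N$, pair the sample $i$ having the $k$-th largest noise with the sample $j$ having the $k$-th smallest. Put
$$a_k=\frac{z_i+z_j}{\sqrt2},\qquad b_k=\frac{z_i-z_j}{\sqrt2},\qquad\zeta_k=\frac{\xi_i-\xi_j}2,\qquad\bar\zeta_k=\frac{\xi_i+\xi_j}2 .$$
Given $\xi$, the $N\times d$ matrices $A,B$ with rows $a_k,b_k$ are independent standard Gaussians. Every interpolant satisfies
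$$a_k^\top Db_k=\zeta_k\quad\text{for all }k. \tag{5}$$

The quantity $4\|\bar\zeta\|_1/n$ is the $L^1$ distance between the empirical distribution functions of $\xi$ and $-\xi$. Its mean is at most $C\sigma/\sqrt n$. Hence w.h.p. $\|\bar\zeta\|^2\le\|\xi\|_\infty\|\bar\zeta\|_1\le\sigma^2\sqrt n\log n$. Using $\|\xi\|^2=2\|\zeta\|^2+2\|\bar\zeta\|^2$ and (2), we obtain
$$\|\bar\zeta\|\le\beta\|\xi\|,\qquad\sqrt2\|\zeta\|=(1+O(\beta))\|\xi\|,\qquad\sqrt d\,\|\zeta\|_\infty\le C\beta\|\zeta\|. \tag{6}$$

We condition on such a $\xi$. By (1), the matrix $Y=(B^\top\operatorname{diag}(\zeta)^2B)^{1/2}$ satisfies
$$\big\|Y-\|\zeta\|I\big\|\le C\beta\|\zeta\| \tag{7}$$
with probability at least $1-e^{-d}$. A GOE matrix will mean $(\Gamma+\Gamma^\top)/\sqrt2$, with $\Gamma$ a standard $d\times d$ Gaussian matrix.

### C.2 The cost of fitting the noise

**Lemma C.1.** *For a fixed subspace $\mathcal V$ of dimension at least $d/2$, w.h.p. $\|\Pi_{\mathcal V}S_\lambda\Pi_{\mathcal V}\|\ge c\sqrt d\,\|\lambda\|$ for all $\lambda$.*

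*Proof.* Let $Z_1,Z_2$ contain the coordinates of the data in two orthogonal $\lfloor d/4\rfloor$-dimensional subspaces of $\mathcal V$. W.h.p. all rows of $Z_2$ have squared norm at least $d/8$. Normalizing them gives a matrix $H$ with $\|H\|^2\le16n/d$. By Lemma B.2(a),
$$d\,\|\Pi_{\mathcal V}S_\lambda\Pi_{\mathcal V}\|^2\ge\|Z_1^\top\operatorname{diag}(\lambda)Z_2\|_F^2=\lambda^\top(Z_1Z_1^\top\circ Z_2Z_2^\top)\lambda\ge cd^2\|\lambda\|^2 .\qquad∎$$

The next lemma supplies the exact leading constant.

**Lemma C.2.** *W.h.p. there is a symmetric $D_0$ with $z_i^\top D_0z_i=\xi_i$ for all $i$ and $\|D_0\|_*\le(1+C\beta)\|\xi\|/(2\sqrt d)$.*

*Proof.* Let $s=\lceil\beta^{3/2}d\rceil$, and let $F(S)$ be the average of the $s$ largest singular values of $S$. This is a norm, and $F(S)\le\|S\|$.

**Step 1: the GOE case.** A GOE matrix $G$ has the same eigenvalue law as a tridiagonal matrix with centered diagonal and off-diagonal entries $\chi_{d-1},\dots,\chi_1$ (Dumitriu and Edelman, 2002).

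Split the first $sl$ coordinates into $s$ blocks of length $l=\lceil\beta^{-1/2}\rceil$. Test each block with the positive top eigenvector of the path on $l$ vertices. Since $\mathbb E\chi_j\ge\sqrt{j-1}$,
$$\mathbb EF(G)\ge2\cos\Big(\frac\pi{l+1}\Big)\sqrt{d-sl}\ge2\sqrt d\,(1-C\beta).$$

**Step 2: a fixed unit vector $\lambda$.** For the $k$-th pair $(i,j)$, let $\nu_k=(\lambda_i-\lambda_j)/2$. The part of $S_\lambda$ that is odd under $B\mapsto-B$ is
$$S'=\sum_k\nu_k(a_kb_k^\top+b_ka_k^\top).$$
By symmetry and the triangle inequality, $\mathbb EF(S_\lambda)\ge\mathbb EF(S')$.

The matrix $S'$ has the law of $Y_\nu\Gamma+\Gamma^\top Y_\nu$, where $Y_\nu=(B^\top\operatorname{diag}(\nu)^2B)^{1/2}$ is independent of $\Gamma$. By rotation invariance, $\mathbb EY_\nu=\alpha I$ with $\alpha=\mathbb E\|\operatorname{diag}(\nu)B\|_*/d$. Jensen's inequality gives $\mathbb EF(S')\ge\sqrt2\,\alpha\,\mathbb EF(G)$.

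On the event (7), testing against $\operatorname{diag}(\zeta)B$ gives
$$(1+C\beta)\|\zeta\|\,\|\operatorname{diag}(\nu)B\|_*\ge\sum_k\nu_k\zeta_k\|b_k\|^2 .$$
The right side has mean $d\langle\nu,\zeta\rangle$. By Cauchy–Schwarz, the complement of (7) contributes at most $2de^{-d/2}\|\zeta\|$ to this mean. So $\alpha\ge\langle\nu,\zeta\rangle/\|\zeta\|-C\beta$.

By (6), $\langle\lambda,\xi\rangle=2\langle\nu,\zeta\rangle+O(\beta\|\xi\|)$. Altogether,
$$\mathbb EF(S_\lambda)\ge2\sqrt d\,\Big(\frac{\langle\lambda,\xi\rangle}{\|\xi\|}-C\beta\Big).$$

**Step 3: all $\lambda$.** The function $F(S_\lambda)$ is a maximum of functions $\langle Z^\top\operatorname{diag}(\lambda)Z,O\rangle/s$ with $\|O\|\le1$. It is therefore $(4\sqrt d/s)$-Lipschitz in $Z$ on the convex set $\{\max_i\|z_i\|\le2\sqrt d\}$.

Compose it with the projection onto this set. That changes its mean by at most $1$, because $Z$ lies outside the set with probability at most $ne^{-cd}$.

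We have $\beta s\ge\sqrt{n\log n}$. By Gaussian concentration, a downward deviation of $C\beta\sqrt d$ has probability at most $e^{-3n\log n}$ for large $C$. Take a union bound over a $(1/n)$-net of the sphere, and use $\|S_\lambda-S_{\lambda'}\|\le2n\|\lambda-\lambda'\|$. We obtain, w.h.p. for all $\lambda$,
$$\frac{\langle\lambda,\xi\rangle}{\|\xi\|}\le\frac{\|S_\lambda\|}{2\sqrt d}+C\beta\|\lambda\|\le(1+C'\beta)\frac{\|S_\lambda\|}{2\sqrt d}.$$
The second inequality uses Lemma C.1.

The compact convex set $\{(z_i^\top Dz_i)_i:D=D^\top,\ \|D\|_*\le1\}$ has support function $\lambda\mapsto\|S_\lambda\|$. The separating hyperplane theorem now gives $D_0$. ∎

### C.3 Nearly optimal interpolants have small risk

Diagonalizing $M_\star+D_0$ gives an interpolant with $\|\theta\|_I^2=\|M_\star+D_0\|_*$. Every network satisfies $\|M\|_*\le\|\theta\|_I^2$. Also, the definition of $\beta$ gives $\|M_\star\|_*\le C\beta\|\xi\|/\sqrt d$.

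Combining these facts with $\|\hat Q-I\|\le C\beta$, every interpolant with $\mathrm{Sh}\le(1+\delta)\mathrm{Sh}_\infty$ satisfies
$$\|D\|_*\le r:=(1+C_3\delta)\frac{\|\xi\|}{2\sqrt d}\asymp\sigma\sqrt{N/d}.$$

Let $O=\operatorname{diag}(\zeta)BY^{-1}$, which has orthonormal columns. Then $\Gamma=O^\top A$ is standard Gaussian and independent of $B$. Put $G=(\Gamma+\Gamma^\top)/\sqrt2$. By (5), (7) and the w.h.p. bound $\|\Gamma\|\le3\sqrt d$,
$$\|\zeta\|^2=\langle Y\Gamma,D\rangle\le\frac{\|\zeta\|}{\sqrt2}\langle G,D\rangle+C\beta\|\zeta\|\sqrt d\,r .$$
By (6), every such $D$ therefore lies in
$$\mathcal K=\big\{D=D^\top:\ \|D\|_*\le r,\ \langle G,D\rangle\ge2\sqrt d\,r(1-C_4\delta)\big\}.$$
Given $\xi$, this set depends only on $\Gamma$. The next lemma shows that it is thin in every direction independent of $\Gamma$. A supremum over the empty set is taken to be zero.

**Lemma C.3.** *For every fixed symmetric matrix $E$,*
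$$\mathbb E\sup_{D\in\mathcal K}|\langle E,D\rangle|\le Cr\big(\sqrt\delta\,\|E\|+|\operatorname{tr}E|/d\big).$$

*Proof.* Normalize $\|E\|=1$ and put $t=\sqrt{\delta d}/2$. For unit vectors $u,w$, the variance of $u^\top Gu-w^\top Gw$ is at most $4\|u-w\|^2$. Sudakov–Fernique and completing the square give, with $g$ standard Gaussian,
$$\begin{aligned}\mathbb E\lambda_{\max}(G+tE)&\le\mathbb E\max_{\|u\|=1}\big(2\langle g,u\rangle+tu^\top Eu\big)\\&\le\sqrt d+\operatorname{tr}(\sqrt d\,I-tE)^{-1}\\&\le2\sqrt d+t|\operatorname{tr}E|/d+2t^2/\sqrt d .\end{aligned}$$
The last line uses $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le\frac12$.

The same bound holds for $\lambda_{\max}(-G-tE)$, and both eigenvalues have variance at most $2$. Hence
$$\mathbb E\big(\|G+tE\|-2\sqrt d\big)_+\le t|\operatorname{tr}E|/d+2t^2/\sqrt d+C .$$

For $D\in\mathcal K$ we have $t\langle E,D\rangle\le r\big(\|G+tE\|-2\sqrt d+2C_4\delta\sqrt d\big)$. Divide by $t$ and note that $1/t\le2\sqrt\delta$, since $\delta\ge d^{-1/2}$. Repeating the argument for $-E$ finishes the proof. ∎

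*Proof of Theorem 4.2.* The proof has three steps. We resample the part of $A$ that determines $\mathcal K$, use the resampled data to bound $\|D\|_F$, and then bound $\operatorname{tr}D$. Each use of Markov's inequality below is given failure probability $\gamma/10$.

**Step 1: resampling.** Let $\Gamma'$ be a fresh copy of $\Gamma$, and set $\tilde A=A+O(\Gamma'-\Gamma)$. Then $\tilde A$, $B$ and $\Gamma$ are independent standard Gaussian matrices.

Put $\Psi=Y^{-1}(\Gamma'-\Gamma)$, so that $\|\Psi\|\le C\sqrt d/\|\zeta\|$ w.h.p. By (5),
$$\tilde a_k^\top Db_k=\zeta_k\,(1+b_k^\top\Psi Db_k).$$

We claim that, for all $d\times d$ matrices $E$ at once,
$$\sum_k|b_k^\top Eb_k-\operatorname{tr}E|\le C\big(N\|E\|_F+\sqrt{Nd}\,\|E\|_*\big).$$
By homogeneity, restrict to those $E$ for which the bracket is at most $1$. For each such $E$ the left side has mean at most $\sqrt2$. Let $\epsilon_k$ be independent random signs. By symmetrization, contraction and (1), the expected uniform deviation from the mean is at most
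$$\frac{C}{\sqrt{Nd}}\,\mathbb E\Big\|\sum_k\epsilon_k(b_kb_k^\top-I)\Big\|\le C .$$
Markov's inequality proves the claim.

Apply the claim to $E=\Psi D$, and note that $\|\zeta\|_\infty\|\Psi\|\le C\beta$ by (6). With $t_D=1+\operatorname{tr}(\Psi D)$, we get $|t_D|\le C_5$ and
$$\sum_k|\tilde a_k^\top Db_k-t_D\zeta_k|\le C\beta N(\|D\|_F+\sigma). \tag{8}$$

**Step 2: the Frobenius norm.** W.h.p. $\|Bu\|_1\ge N\|u\|/2$ for all $u$. Indeed, for unit $u$ the mean is $\sqrt{2/\pi}\,N$, and contraction bounds the expected uniform deviation by $C\sqrt{Nd}$.

Shifting a centered Gaussian can only increase its mean absolute value. So for all $D$ and $t$,
$$\mathbb E_{\tilde A}\sum_k|\tilde a_k^\top Db_k-t\zeta_k|\ge\mathbb E_g\|BDg\|_1\ge\frac N2\,\mathbb E\|Dg\|\ge cN\|D\|_F .$$

Now apply symmetrization and contraction conditionally on $(B,\Gamma)$. Over $D\in\mathcal K$ and $|t|\le C_5$, the expected uniform deviation of the sum from this conditional mean is at most
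$$4\,\mathbb E\sup_{D\in\mathcal K}|\langle E,D\rangle|+C\|\zeta\|,\qquad E=\tfrac12\sum_k\epsilon_k(\tilde a_kb_k^\top+b_k\tilde a_k^\top).$$
The matrix $E$ is independent of $\Gamma$, and $\mathbb E\|E\|+\mathbb E|\operatorname{tr}E|\le C\sqrt{Nd}$. By Lemma C.3, the expected deviation is at most $CN\sigma\sqrt\delta$.

Markov's inequality and (8) give
$$cN\|D\|_F\le C\beta N(\|D\|_F+\sigma)+CN\sigma\sqrt\delta .$$
Since $\beta$ is small and $\beta\le\sqrt\delta$, we conclude that $\|D\|_F\le C\sigma\sqrt\delta$.

**Step 3: the trace.** Summing the interpolation equations gives
$$\sum_i\xi_i=n\operatorname{tr}D+\langle A^\top A-NI,D\rangle+\langle B^\top B-NI,D\rangle .$$
The matrix $B^\top B-NI$ is independent of $\Gamma$. Its norm and its absolute trace have means at most $C\sqrt{Nd}$. Lemma C.3 and Markov's inequality therefore bound the last term in absolute value by $CN\sigma\sqrt\delta$.

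Equation (5) is symmetric in $A$ and $B$. Exchanging their roles in the construction of $\mathcal K$ gives the same bound for the middle term. By (2), $|\operatorname{tr}D|\le C\sigma\sqrt\delta$.

Thus $R=2\|D\|_F^2+(\operatorname{tr}D)^2\le C\sigma^2\delta$. ∎

## D Proof of Theorem 3.1

We use two published results. All flows here are in the Euclidean metric of the original weights.

**SAM dynamics** (Wen et al., 2023, Section 3 and Theorem 5.4). Consider the squared loss of a smooth model whose output gradients are linearly independent on a nonempty interpolation set $\mathcal M$. Then:

- $\mathcal U$ is open, and the limit map $\Phi:\mathcal U\to\mathcal M$ of the gradient flow of $L$ is $C^1$. On $\mathcal M$, its derivative is the projector onto the tangent space.
- Let $X$ be the Riemannian gradient flow of $\mathrm{Sh}$ on $\mathcal M$ from $\Phi(\theta_0)$, with time rescaled by an absolute constant. For almost every $\theta_0\in\mathcal U$ and every $T$ up to which $X$ exists, $\theta_{\lceil T/(\eta\rho^2)\rceil}\to X(T)$ in probability in the inner limit of Definition 2.2.

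**Gradient flows** (Łojasiewicz, 1984; Lee et al., 2019). Consider an analytic function with compact sublevel sets on an analytic Riemannian manifold. Every trajectory of its gradient flow converges. From almost every starting point, the limit is a second-order critical point. The latter statement is the stable manifold theorem applied to the time-one map.

The second result applies both to $L_\kappa$ on $\mathbb R^P$ and to $\mathrm{Sh}$ on $\mathcal M$.

*Proof.* Appendix E shows, independently of this theorem, that $\mathcal M$ is nonempty. So $X(T)$ exists for all $T$ and converges, and its limit is $\theta_{\rm SAM}$.

Let $\phi_t$ be the gradient flow of $L$. We have $\Phi=\Phi\circ\phi_t$, the map $\phi_t$ has invertible derivative, and the derivative of $\Phi$ is onto the tangent space near $\mathcal M$. Hence $\Phi$ is a submersion, and preimages of null subsets of $\mathcal M$ are null.

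It follows that $\theta_{\rm SAM}$ is a second-order critical point of $\mathrm{Sh}$ for almost every $\theta_0\in\mathcal U$. Apply Theorem 4.1, and then Theorem 4.2 with $\delta=Cn/P+\beta$. ∎

## E Proofs of Theorem 5.1 and Proposition 5.3

Let $\theta$ be a second-order critical point of $L_\kappa$, with training outputs $\hat y$. Put $\lambda=2(y-\hat y)/(n\kappa)$. Differentiating $L_\kappa$ once and twice gives (3) and (4) with $Q=\Sigma^{-1}$. In particular,
$$\|\theta\|_{\Sigma^{-1}}^2=\langle\lambda,\hat y\rangle=\langle\lambda,y\rangle-\frac{n\kappa}2\|\lambda\|^2\le\|\lambda\|\,\|y\| .$$

Suppose that $\Sigma^{-1}\preceq aI$ on a fixed subspace $\mathcal V$ of dimension at least $d/2$. Then (4) also holds with $Q=aI$ for $\Delta$ with columns in $\mathcal V$. Corollary B.5 gives $\|\Pi_{\mathcal V}S_\lambda\Pi_{\mathcal V}\|\le2a$. By Lemma C.1, w.h.p.,
$$\|\lambda\|\le\frac{Ca}{\sqrt d},\qquad\|\theta\|_{\Sigma^{-1}}^2\le\frac{Ca\|y\|}{\sqrt d}. \tag{9}$$
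These bounds hold for all $\kappa>0$ and all such $\theta$ at once.

*Proof of Theorem 5.1.* Let $\mathcal V$ be the first block, so that $a=1$. By Markov's inequality, $\|y\|^2\le Cn(\sigma^2+R_0)$. By (9), the second diagonal block of $M$ satisfies
$$\|M_{22}\|_F\le\tau\|\theta\|_{\Sigma^{-1}}^2\le C\omega\sqrt{R_0}.$$
Therefore
$$R(\theta)\ge2\big(\|M_\star\|_F-\|M_{22}\|_F\big)^2\ge(1-C\omega)R_0 .$$
For large $\kappa$, the point $\theta=0$ is second-order critical and has risk $R_0$. This gives the upper bound. ∎

*Proof of Proposition 5.3.* Take $\mathcal V=\mathbb R^d$ and $a=\|\Sigma^{-1}\|$. By (9), the second-order critical points of $L_\kappa$ lie in a compact set independent of $\kappa$. Their residuals $\|y-\hat y\|=n\kappa\|\lambda\|/2$ tend to zero uniformly as $\kappa\to0$.

Such points exist, since $L_\kappa$ has a minimizer. So $\mathcal M$ is nonempty. For all sufficiently small $\kappa$, every such point lies in the open neighborhood $\mathcal U$ of $\mathcal M$.

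Fix such a $\kappa$. Almost every trajectory of the flow of $L_\kappa$ converges to one of these points, and so eventually stays in $\mathcal U$. The flow maps at integer times have invertible derivatives. Hence almost every trajectory also avoids the null set excluded in Theorem 3.1 at all integer times. That theorem then applies to the switching point. ∎
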